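# Coset Response: Estimating Distributions Privately, in Nearly Linear Time, and with Exactly Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a $k$-ary distribution from $n$ users under $\varepsilon$-local differential privacy. Hadamard Response does this with logarithmic communication in time $\tilde O(n+k)$, and its error is optimal up to a constant factor. Subset selection has exactly optimal error, but its decoding time is of order $nk/e^\varepsilon$.

We give a scheme, *Coset Response (CR)*, that combines these advantages. It is explicit and symmetric, uses no shared randomness, and sends $O(\log k)$ bits. Each user runs in expected polylogarithmic time, and the server in time $\tilde O(n+k)$. Fix any $\beta>4$. For every $k$ and every $\varepsilon$ with $e^\varepsilon\le k^{1/\beta}$, the expected $\ell_1$ and $\ell_2^2$ errors of CR *equal* those of optimal subset selection, for every distribution and every $n$. For all other $\varepsilon$, its $\ell_2^2$ error is larger by at most $1/(n\log k)$.

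Each message describes a union of polylogarithmically many cosets of subspaces. The cosets come from a dictionary of size $\tilde O(k)$, so the server can count them and apply Walsh–Hadamard transforms. A dictionary this small is unbalanced, and we cancel the imbalance exactly by reweighting the way cosets are combined.

## 1 Introduction

In local differential privacy (LDP), users randomize their own samples before a server sees them. For distribution estimation, Acharya, Sun and Zhang [1] proposed judging a scheme on four resources at once.

**1. Utility.** How close is the error to the best possible? A constant factor in squared error is the same factor in the number of users needed.

**2. Privacy.** Does the guarantee hold for the prescribed $\varepsilon$, or only for special values?

**3. Computational Complexity.** Can the server finish in about the time it takes to read the messages and write the estimate?

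**4. Communication Complexity.** Is a message about as short as a sample?

Their Hadamard Response is efficient in the last two senses, and its error is order optimal for all $\varepsilon$. The optimal error is known exactly [14, 15], and later work has approached it at a cost in decoding time [6], or attained it efficiently for special pairs $(k,\varepsilon)$ [11]. We show that, for every $k$ and for $e^\varepsilon$ up to a fixed power of $k$, nearly linear decoding costs nothing in error. Outside this range the cost is smaller than the error of non-private estimation.

### 1.1 Organization

Section 2 gives the setting, earlier work and our results. Section 3 reduces the problem to the construction of a random set. Section 4 builds the exactly optimal scheme, and Section 5 treats the remaining values of $\varepsilon$. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

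**Local differential privacy.** Let $[k]=\{0,\dots,k-1\}$, with $k\ge2$. A mechanism $Q$ from $[k]$ to a finite set is $\varepsilon$-LDP if $Q(z|x)\le e^\varepsilon Q(z|x')$ for all $z,x,x'$. We consider symmetric schemes without shared randomness: every user applies the same $Q$ with independent coins.

**LDP distribution estimation.** The users hold independent samples from an unknown distribution $p$ on $[k]$. The server computes $\hat p$ from their messages $Z_1,\dots,Z_n$. We measure error by $\mathbb E\|\hat p-p\|_2^2$ and $\mathbb E\|\hat p-p\|_1$, and write $u$ for the uniform distribution.

**Computation.** Arithmetic operations and biased coin flips have unit cost. Logarithms are in base 2, and $\tilde O$ hides powers of $\log k$. We fix $\beta>4$ throughout. Implied constants may depend on $\beta$ only.

### 2.1 The privatization mechanisms

**Subset selection (SS)** [13, 14] outputs a $d$-subset of $[k]$. Sets containing the input are $e^\varepsilon$ times as likely as the others. Its unbiased estimator satisfies
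$$
\mathbb E\|\hat p-p\|_2^2=\frac{R_d-\|p-u\|_2^2}{n},\qquad
R_d=\frac{(k-1)^2\,\big(k+(e^\varepsilon-1)d\big)^2}{k\,d\,(k-d)\,(e^\varepsilon-1)^2}. \tag{1}
$$
From now on $d$ minimizes $R_d$ over $1\le d<k$, and $M=R_d$. This $d$ is the floor or ceiling of $k/(e^\varepsilon+1)$ [14], and is at most $k/2$. Hence $\rho:=d/k$ satisfies
$$
\frac1{2(e^\varepsilon+1)}\le\rho\le\frac12. \tag{2}
$$

**Hadamard Response (HR)** [1] replaces the collection of all subsets by sets read from a block Hadamard matrix. **Projective Geometry Response (PGR)** [6] uses the hyperplanes of a projective space over a field of order close to $e^\varepsilon+1$. **Block design schemes** [11] use the blocks of a combinatorial design.

### 2.2 Previous Results

The constant $M$ is optimal in two senses. Ye and Barg [15] proved that, for fixed $k,\varepsilon$ and $n\to\infty$, the minimax errors over all mechanisms and estimators are $(1+o(1))M/n$ in $\ell_2^2$ and $(1+o(1))\sqrt{2kM/(\pi n)}$ in $\ell_1$. Park, Nam and Lee [11, Theorem 3.9] showed that no unbiased scheme has worst-case $\ell_2^2$ error below $M/n$, for any $n$.

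| Scheme | Worst-case $\ell_2^2$ error, times $n$ | Bits | Server time, up to logarithms |
|---|---|---|---|
| HR [1] | $O(M)$ | $\log k+2$ | $n+k$ |
| PGR [6] | about $M$, if $e^\varepsilon+1$ is near a prime power | $\log k+O(1+\varepsilon)$ | $n+ke^\varepsilon$ |
| Hybrid PGR, field size $q$ [6] | about $(1+\frac1{q-1})M$ | $O(\log k)$ | $n+kq$ |
| SS [13, 14] | $M$ | $\log\binom kd$ | $nd+k$ |
| Weighted SS [10] | $M$ | $2\log k$ | $nd+k$ |
| **CR**, $e^\varepsilon\le k^{1/\beta}$ | $M$ | $O(\log k)$ | $n+k$ |
| **CR**, any $\varepsilon$ | at most $M+1/\log k$ | $O(\log k)$ | $n+k$ |

Table 1: Comparison of schemes. The times for SS and weighted SS are for direct evaluation of the estimator. Rounding $k$ up can multiply the PGR times by a further $e^\varepsilon$ and $q$, respectively.

Recursive Hadamard Response [3] improves the constant of HR without reaching $M$. Feldman and Talwar [7] used pairwise independence to compress RAPPOR. Park, Nam and Lee [11] showed that every block design with blocks of size $d$ matches SS, and gave efficient schemes for those parameters at which suitable algebraic designs exist. Gentle [9] studied the converse. Pan [10] reduced exactly optimal schemes to at most $\binom k2+1$ outputs for all parameters, with substantial precomputation.

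### 2.3 Motivation and Our Results

Among the earlier schemes in Table 1, those with nearly linear decoding lose a factor in error. Those that lose nothing spend time $d\approx k/(e^\varepsilon+1)$ on each message. Our main result, stated precisely in Theorems 3 and 8, removes this trade-off.

**Theorem 1.** *For all $k$ and $\varepsilon$ there is a symmetric $\varepsilon$-LDP scheme without shared randomness, with $O(\log k)$ bits per user, expected user time $\tilde O(1)$, and server time $\tilde O(n+k)$. If $e^\varepsilon\le k^{1/\beta}$, its expected $\ell_1$ and $\ell_2^2$ errors equal those of optimal SS for all $n$ and $p$. Otherwise its $\ell_2^2$ error exceeds that of SS by at most $1/(n\log k)$.*

HR and PGR decode quickly because they have few possible messages. CR has polynomially many messages, and decodes quickly because they are assembled from few parts. Its messages are about seven times as long as those of HR. The hidden logarithmic factors are large, and we make no claim about speed at practical values of $k$.

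## 3 A family of $\varepsilon$-LDP schemes

We use the following weighted form of the set-based schemes in [1, 10, 11]. Let $\pi$ be a distribution on finitely many labels $z$, each describing a $d$-subset $S_z$ of $[k]$. Write $S$ for the random set obtained when $z\sim\pi$, and suppose that $\Pr[x\in S]=\rho$ for every $x$. With $H=k+(e^\varepsilon-1)d$, define
$$
Q(z|x)=\frac kH\,\pi(z)\,\big(1+(e^\varepsilon-1)\,\mathbb I\{x\in S_z\}\big). \tag{3}
$$
This is an $\varepsilon$-LDP mechanism. A user samples from $\pi$ with probability $k/H$, and otherwise from $\pi$ conditioned on $x\in S$.

Let $y_z=\mathbf 1_{S_z}-\rho\mathbf 1$ and $\Sigma=\mathbb E_\pi[y_zy_z^{\top}]$. Suppose that the kernel of $\Sigma$ consists of the constant vectors, and let $\Sigma^+$ be its pseudoinverse. The estimator is
$$
\hat p=u+\frac{H}{k(e^\varepsilon-1)}\,\Sigma^+\Big(\frac1n\sum_{i=1}^n y_{Z_i}\Big). \tag{4}
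$$
Call $S$ a *design* if its one-point and two-point inclusion probabilities are those of a uniformly random $d$-subset. Put $\sigma=\frac{d(k-d)}{k(k-1)}$.

**Lemma 2.** *The estimator (4) is unbiased, and*
$$
n\,\mathbb E\|\hat p-p\|_2^2=M\cdot\frac{\sigma^2\,\mathbb E\|\Sigma^+y_{Z_1}\|_2^2}{d(k-d)/k}-\|p-u\|_2^2. \tag{5}
$$
*If $S$ is a design, then $\Sigma^+y_z=y_z/\sigma$, and each coordinate of $\hat p$ has the same distribution as under SS.*

*Proof.* On input $x$, (3) gives $\mathbb E\,y_Z=\frac{k(e^\varepsilon-1)}H\Sigma e_x$, where $e_x$ is the standard basis vector. Since $\Sigma^+\Sigma e_x=e_x-u$, the estimator is unbiased. Equation (5) is the variance formula for an average of independent vectors, rewritten using (1).

For a design, $\Sigma=\sigma(I-\mathbf 1\mathbf 1^\top/k)$. Thus $\hat p(x)$ is a fixed affine function of the number of reported sets containing $x$. This number is binomial, with a parameter determined by $p$ and the two-point inclusion probabilities. $\square$

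The last statement is the marginal equivalence of [11]. It remains to find a design for which $\sum_i\mathbf 1_{S_{Z_i}}$ can be computed quickly.

## 4 Exactly optimal scheme

Set
$$
T=\min\{k^2,\ \max\{k,e^{\beta\varepsilon}\}\}.
$$

**Theorem 3.** *For all $k$ and $\varepsilon$ there is a design for which (3) uses $7\log k+O(\log\log(4k))$ bits and expected time $\tilde O(1)$, and (4) takes worst-case time $\tilde O(n+T)$. For every $n$ and $p$, the expected $\ell_1$ and $\ell_2^2$ errors equal those of optimal SS.*

In particular, $T=k$ when $e^\varepsilon\le k^{1/\beta}$. For bounded $k$ we can use SS itself, so we assume that $k$ exceeds a constant depending on $\beta$.

Let $q$ be the least power of two that is at least $8\log k$, and let $F=\mathbb F_q$. We first work on a domain $V=F^t$ of size $K=q^t\le k$, with $t\ge1$. Note that $t\le q/8$. Write $V^*=V\setminus\{0\}$, and let $\chi(c)=(-1)^{\operatorname{Tr}c}$ for $c\in F$. For $A\subseteq V$ and $0\le a\le K$, put
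$$
\widehat A(\eta)=\sum_{x\in A}\chi(\eta\cdot x),\qquad \lambda(a)=\frac{a(K-a)}{K-1}.
$$
If $|A|=a$, Parseval's identity says that the average of $\widehat A(\eta)^2$ over $V^*$ is $\lambda(a)$. For a translation-invariant random $a$-subset $S$, the covariance of $\mathbf 1_S$ has eigenvalue $\mathbb E\widehat S(\eta)^2/K$ at each nontrivial character. Therefore
$$
S\text{ is a design on }V\quad\Longleftrightarrow\quad \mathbb E\,\widehat S(\eta)^2=\lambda(a)\ \text{ for all }\eta\in V^*. \tag{6}
$$

### 4.1 The dictionary

For $0\le s<t$, an *$s$-family* is a list of $s$-dimensional subspaces with positive integer weights, whose total weight is at most $K$. Let $U$ be drawn in proportion to these weights, and put
$$
m_s(\eta)=\Pr[U\perp\eta].
$$
We require $m_s>0$ on $V^*$. The family is *balanced* if $m_s$ is constant on $V^*$. Its *cost* is the length of the list times $q^{t-s}$, which counts all the cosets of its members.

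**Lemma 4.** *For every $0\le s<t$ there exist:*

*(a) a balanced $s$-family of cost at most $3\max\{K,K^2/q^{2s}\}$;*

*(b) an $s$-family of cost at most $qK$ with $m_s(\eta)/m_s(\xi)\le\kappa:=q^{\sqrt t+1}$ for all $\eta,\xi\in V^*$.*

*In both cases, given $\eta$, the members orthogonal to $\eta$ can be counted with multiplicity, and the $i$th of them produced, in time $\tilde O(1)$.*

The proof is in Appendix A. Note that $\kappa=k^{o(1)}$. Balanced families are too expensive for small $s$, so **we use (a) when $q^s\ge K/\sqrt T$, and (b) otherwise.** Every family then has cost $\tilde O(T)$.

For $\nu:V^*\to\mathbb R$, define
$$
(P_s\nu)(\eta)=\frac1{q^{t-s}-1}\sum_{\xi\in V^*}\nu(\xi)\Pr[U\perp\eta\mid U\perp\xi].
$$
Every $U$ is orthogonal to $q^{t-s}-1$ nonzero vectors, so $P_s$ preserves sums over $V^*$. Bayes' rule gives a second description. Draw $U$ conditioned on $U\perp\eta$, and then draw $\xi$ uniformly from $U^\perp\setminus\{0\}$. Then
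$$
(P_s\nu)(\eta)=\mathbb E\Big[\frac{m_s(\eta)}{m_s(\xi)}\,\nu(\xi)\Big]. \tag{7}
$$
In particular, $P_s\mathbf 1=\mathbf 1$ for a balanced family.

Call $\nu$ *homogeneous* if $\nu(c\xi)=\nu(\xi)$ for all nonzero $c\in F$. The function $P_s\nu$ is always homogeneous.

### 4.2 Assembling a set from cosets

To keep cosets of unrelated subspaces disjoint, we place them in parallel hyperplanes. A *layout of size $a$* assigns to each $\gamma\in F$ a dimension $s_\gamma<t$ and an integer $D_\gamma$ such that
$$
0\le D_\gamma\le N_\gamma:=q^{t-1-s_\gamma},\qquad \sum_\gamma D_\gamma q^{s_\gamma}=a.
$$

---

**The random set for a given layout and direction $\xi\in V^*$**

1. For each $\gamma$, draw $U_\gamma$ from the $s_\gamma$-family, conditioned on $U_\gamma\perp\xi$.
2. If $N_\gamma>1$, identify $\xi^\perp/U_\gamma$ linearly with the field of order $N_\gamma$, by a fixed rule. Multiply the first $D_\gamma$ field elements by a uniform nonzero $w_\gamma$, and let $A_\gamma\subseteq\xi^\perp$ be the union of the resulting cosets. If $N_\gamma=1$, let $A_\gamma$ be empty or $\xi^\perp$, according to $D_\gamma$.
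3. Draw $v$ uniformly subject to $\xi\cdot v=1$, and draw $b$ uniformly from $V$. Output
$$
S=b+\bigcup_{\gamma\in F}(\gamma v+A_\gamma).
$$

---

Given $\xi$, the four objects $(U_\gamma)_\gamma$, $(w_\gamma)_\gamma$, $v$ and $b$ are independent. Within each of the first two, any dependence across $\gamma$ is allowed. We use this freedom later to shorten the messages.

The set $\gamma v+A_\gamma$ lies in the hyperplane $\xi\cdot x=\gamma$. Hence $|S|=a$, and the shift $b$ makes $S$ translation invariant. Define
$$
c_\gamma=\lambda(q^{s_\gamma})\,\frac{D_\gamma(N_\gamma-D_\gamma)}{N_\gamma-1},
$$
with $c_\gamma=0$ if $N_\gamma=1$. Then $0\le c_\gamma\le D_\gamma q^{s_\gamma}$.

**Lemma 5.** *For every homogeneous $\nu$ and every $\eta\in V^*$,*
$$
\frac1{K-1}\sum_{\xi\in V^*}\nu(\xi)\,\mathbb E\big[\widehat S(\eta)^2\mid\xi\big]
=\lambda(a)\nu(\eta)+\sum_\gamma c_\gamma\big((P_{s_\gamma}\nu)(\eta)-\nu(\eta)\big). \tag{8}
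$$

*Proof.* We have $\widehat S(\eta)=\pm\sum_\gamma\chi(\gamma\,\eta\cdot v)\widehat A_\gamma(\eta)$.

Suppose first that $\eta\notin F\xi$. Then $\eta\cdot v$ is uniform in $F$, so the cross terms in the square have mean zero. The coefficient $\widehat A_\gamma(\eta)$ vanishes unless $U_\gamma\perp\eta$. In that case $N_\gamma>1$, and $\eta$ induces a nontrivial character of $\xi^\perp/U_\gamma$. Multiplication by $w_\gamma$ makes this character uniform among the nontrivial ones. Parseval's identity in the quotient gives
$$
\mathbb E\big[\widehat S(\eta)^2\mid\xi\big]=\sum_{\gamma:N_\gamma>1}q^{2s_\gamma}\frac{D_\gamma(N_\gamma-D_\gamma)}{N_\gamma-1}\Pr[U_\gamma\perp\eta\mid\xi]. \tag{9}
$$
If (9) held for all $\xi$, the left side of (8) would be $\sum_\gamma c_\gamma(P_{s_\gamma}\nu)(\eta)$.

Now suppose that $\eta=c\xi$. Then $\widehat S(\eta)^2=\big(\sum_\gamma D_\gamma q^{s_\gamma}\chi(c\gamma)\big)^2$, and every probability on the right of (9) equals 1. The difference between the two sides of (9) thus depends only on $c$ and the layout. Since $\nu$ is homogeneous, the left side of (8) equals
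$$
\sum_\gamma c_\gamma(P_{s_\gamma}\nu)(\eta)+C\nu(\eta),
$$
where $C$ depends only on the layout. Taking $\nu=\mathbf 1$ and averaging over $\eta$ gives $\sum_\gamma c_\gamma+C=\lambda(a)$. $\square$

For $a\le K/2$, the *digit layout* comes from the base-$q$ expansion of $a$. Each digit at a position $s<t-1$ gets one hyperplane. The digit at position $t-1$ is at most $q/2$, and fills that many hyperplanes. At most $q/2+t\le q$ hyperplanes are used. For $a>K/2$ we take the complement of the set built for $K-a$.

If $K\le\sqrt T$, all the families are balanced. By (6) and (8), the digit layout with uniform $\xi$ then gives a design. Larger domains need a correction.

### 4.3 Cancelling the imbalance

We tilt the law of $\xi$ to cancel the error caused by the small cosets. The tilt also changes the contribution of the largest cosets, which make up most of $S$. To control this effect we mix two layouts that differ only in the placement of two of these cosets.

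**Lemma 6.** *Suppose that $K>\sqrt T$ and $\frac18T^{-1/\beta}\le a/K\le\frac12$. There are two layouts of size $a$, each with $O(q^2)$ cosets, and a law of $(i,\xi)\in\{0,1\}\times V^*$, such that layout $i$ with direction $\xi$ gives a design. This law is a mixture of the uniform law, with weight $1-q^{-2}$, and a second law that can be sampled exactly in expected time $\tilde O(1)$.*

*Proof.* **The layouts.** Since $a\ge T^{1/4}/8\ge16$, there is a largest $r\ge0$ with $16q^r\le a$. Write
$$
a=Dq^r+a',\qquad 16\le D<16q,\qquad 0\le a'<q^r\le a/16.
$$
The $r$-family is balanced, because $q^r>a/(16q)\ge K/\sqrt T$ for large $k$.

In both layouts, each base-$q$ digit of $a'$ gets one hyperplane. Let $c_s$, for $s<r$, be the corresponding coefficients. Let $\alpha_i$ be the sum of the coefficients of dimension $r$ in layout $i$.

If $r=t-1$, both layouts fill $D\le q/2$ hyperplanes. Then $\alpha_0=\alpha_1=0$, and we put $\Gamma=0$.

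Otherwise a hyperplane holds $N=q^{t-1-r}\ge q$ cosets of dimension $r$. Both layouts pack $D-2$ of them in the same way into at most 16 hyperplanes. Layout 0 puts the last two in separate new hyperplanes, and layout 1 puts them together in one new hyperplane. At most $18+t\le q$ hyperplanes are used. We have
$$
\alpha_0-\alpha_1=\lambda(q^r)\Big(2-\frac{2(N-2)}{N-1}\Big)=\frac{2\lambda(q^r)}{N-1},\qquad \alpha_0+\alpha_1\le2D\lambda(q^r).
$$
Put $\Gamma=(\alpha_0+\alpha_1)/(\alpha_0-\alpha_1)$. In either case,
$$
0\le\Gamma\le256qK/a\le2048\,qT^{1/\beta}, \tag{10}
$$
where in the second case we used $\Gamma\le DN$ and $N<16K/a$.

**The tilt.** Define
$$
B=\frac1{\lambda(a)}\sum_{s<r}c_s(I-P_s).
$$
Let $\kappa_s=1$ for families of type (a), and $\kappa_s=\kappa$ for type (b). By (7), the norm of $B$ on $\ell_\infty$ is at most
$$
W=\frac1{\lambda(a)}\sum_{s<r}c_s(1+\kappa_s).
$$
Since $\lambda(a)\ge a/2$ and $\sum_sc_s\le a/16$, the terms of type (a) contribute at most $1/4$ to $W$. The coefficients of type (b) sum to at most $qK/\sqrt T$, so their contribution $\tau$ satisfies
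$$
\tau\le\frac{4\kappa qK}{a\sqrt T}\le32\kappa q\,T^{1/\beta-1/2}. \tag{11}
$$
Now $T\ge k$, $\kappa q=k^{o(1)}$, and $2/\beta<1/2$. For large $k$, (10) and (11) therefore give
$$
W\le\tfrac13,\qquad 2q^2(1+\Gamma)\tau\le1. \tag{12}
$$

Balanced families contribute nothing to $B\mathbf 1$, so $\|B\mathbf 1\|_\infty\le\tau$. Put
$$
\delta=\sum_{j\ge0}B^j(B\mathbf 1).
$$
Then $\|\delta\|_\infty\le2\tau$ and $(I-B)(\mathbf 1+\delta)=\mathbf 1$. The function $\delta$ is homogeneous. It sums to zero because each $P_s$ preserves sums. Define
$$
\Delta_0=(1-\Gamma)\delta,\qquad\Delta_1=(1+\Gamma)\delta,\qquad\nu_i=\tfrac12(\mathbf 1+\Delta_i),
$$
and give $(i,\xi)$ probability $\nu_i(\xi)/(K-1)$. By (12), $\|\Delta_i\|_\infty\le q^{-2}$, so this is a probability distribution.

By the choice of $\Gamma$,
$$
\nu_0+\nu_1=\mathbf 1+\delta,\qquad \alpha_0\nu_0+\alpha_1\nu_1=\tfrac12(\alpha_0+\alpha_1)\mathbf 1.
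$$
Add (8) for the two layouts. As a function of $\eta$,
$$
\mathbb E\,\widehat S^2=\lambda(a)(I-B)(\nu_0+\nu_1)+(P_r-I)(\alpha_0\nu_0+\alpha_1\nu_1)=\lambda(a)\mathbf 1,
$$
since $P_r\mathbf 1=\mathbf 1$. By (6), $S$ is a design.

**Sampling.** The density of $(i,\xi)$ relative to the uniform law is
$$
1+\Delta_i(\xi)=(1-q^{-2})+q^{-2}\big(1+q^2\Delta_i(\xi)\big).
$$
It remains to sample from the density $1+q^2\Delta_i(\xi)$. We do so without computing $\delta$, using the random walk method of von Neumann and Ulam [8].

Given $\eta$, we can sample a pair $(\omega,\eta')$ with $|\omega|\le W$ and $\mathbb E[\omega f(\eta')]=(Bf)(\eta)$ for all $f$. For each $s<r$ there are two possible moves:

- With probability $c_s/(\lambda(a)W)$, take $\eta'=\eta$ and $\omega=W$.
- With probability $c_s\kappa_s/(\lambda(a)W)$, draw $\eta'$ as $\xi$ is drawn in (7), and take $\omega=-Wm_s(\eta)/(\kappa_sm_s(\eta'))$.

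Using only the terms of type (b), with $\tau$ in place of $W$, gives an unbiased estimate of $(B\mathbf 1)(\eta)$ bounded by $\tau$. (If $\tau=0$, the estimate is zero.)

Choose $j\ge0$ with probability $2^{-j-1}$ and make $j$ moves starting from $\xi$. Multiply their weights, the estimate of $B\mathbf 1$ at the endpoint, and $2^{j+1}$. The product has mean $\delta(\xi)$ and absolute value at most $2\tau$. By (12), it yields an unbiased estimate $Y\in[-1,1]$ of $q^2\Delta_i(\xi)$.

Finally, propose a uniform $(i,\xi)$ and accept it with probability $(1+Y)/2$. The accepted pair has the required law. We need two proposals on average, each taking expected time $\tilde O(1)$. $\square$

### 4.4 Arbitrary domain sizes

Use the base-$q$ expansion of $k$ to split $[k]$ into $L\le q^2$ pieces whose sizes $K_1\le\dots\le K_L$ are powers of $q$. The next lemma, proved in Appendix B, decides how many points each piece receives.

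**Lemma 7.** *In time $\tilde O(1)$ one can construct a distribution on at most $(L+1)^2$ integer vectors $(d_1,\dots,d_L)$, with $0\le d_\ell\le K_\ell$ and $\sum_\ell d_\ell=d$, such that:*

*(i) all moments of degree at most two agree with those of the intersection sizes of a uniform $d$-subset with the pieces;*

*(ii) if $\rho K_\ell\ge k^{1/5}$, then $\frac12\rho K_\ell\le d_\ell\le\frac32\rho K_\ell$ always.*

Draw such a vector, and build a design of size $d_\ell$ in each piece. Pieces of size one are trivial, and Section 4.2 handles $K_\ell\le\sqrt T$.

If $K_\ell>\sqrt T$, then $T<k^2$, so $e^\varepsilon\le T^{1/\beta}$. By (2), $\rho\ge T^{-1/\beta}/4$, and so $\rho K_\ell\ge k^{1/5}$. Part (ii) gives
$$
\tfrac18T^{-1/\beta}\le d_\ell/K_\ell\le\tfrac34.
$$
Thus Lemma 6 applies to $d_\ell$ or to $K_\ell-d_\ell$.

We take the shifts $b_\ell$ of the pieces to be pairwise independent, and independent of all other choices. Given the counts, two distinct points in piece $\ell$ both lie in $S$ with probability $d_\ell(d_\ell-1)/(K_\ell(K_\ell-1))$. For points in different pieces the probability is $d_\ell d_{\ell'}/(K_\ell K_{\ell'})$. The same formulas hold for a uniform $d$-subset. By (i), the union $S$ is a design on $[k]$.

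### 4.5 Communication and computational complexity

**Communication.** The label consists of the following.

1. The index of the count vector, using $O(\log q)$ bits.
2. Two independent uniform elements $g,g'$ of the field of order $2^{\lceil\log k\rceil}$. Associate a distinct field element $h_\ell$ with each piece, and let $b_\ell$ be the first $\log K_\ell$ bits of $g+h_\ell g'$. These shifts are pairwise independent.
3. A uniform $J\in\{1,\dots,q^2\}$. If piece $J$ exists and uses Lemma 6, we also include a pair $(i,\xi)$ drawn from its second law. Every other piece uses a uniform pair, so each piece has the required mixture law.
4. Four seeds, described next.

The remaining choices fall into four rounds: the uniform pairs $(i,\xi)$, the subspaces $U_\gamma$, the multipliers $w_\gamma$, and the vectors $v$. A round has at most $q^3$ choices over all pieces. Each choice is determined by a uniform integer in some range $[N]$, where $N\le2k$ is known from the earlier data.

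For each round, draw one fresh uniform $\theta\in[0,1)$ and use $\lfloor N\theta\rfloor$ for every choice in that round. Sections 4.2 and 4.4 allow this dependence. Replacing $\theta$ by the largest of the fractions $\lfloor N\theta\rfloor/N$ in its round changes none of these integers. The seed records a choice attaining this maximum, together with its integer, in $\log k+O(\log q)$ bits.

The label has $7\log k+O(\log q)$ bits in total, and it determines $S$.

**Computation at users.** Sampling from $\pi$ takes expected time $\tilde O(1)$ by Lemmas 4, 6 and 7. The finite fields involved can be constructed deterministically within this time [12].

We also need to condition on $x\in S$. Suppose $x$ lies in piece $\ell$. Given everything except $(g,g')$, this event has probability $d_\ell/K_\ell$. So we reweight the count distribution in proportion to $d_\ell$, and make the other choices as before, except for $(g,g')$. We then choose a uniform point $x'$ of the unshifted set in piece $\ell$, and draw $(g,g')$ uniformly subject to $b_\ell=x-x'$. A union of $O(q^2)$ disjoint cosets can be sampled directly. A complemented set has density at least $1/2$ and can be sampled by rejection.

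**Computation at the server.** For every piece and every member $U$ of its families, keep one counter per coset of $U$. There are $\tilde O(T)$ counters. Each label expands into $\tilde O(1)$ cosets, and we increment their counters. For a complemented set we decrement them instead, and increment a counter for the whole piece.

The cosets of $U$, weighted by their counters, define a function whose Fourier transform is supported on $U^\perp$. On $U^\perp$ it equals $|U|$ times the Walsh–Hadamard transform of the counters on $V/U$. Compute these transforms, add them into one array per piece, and invert the transform on each piece. This gives $\sum_i\mathbf 1_{S_{Z_i}}$ exactly, in time $\tilde O(n+T)$.

Together with Lemma 2, this proves Theorem 3. $\square$

## 5 General privacy regimes

Some growth of the dictionary with $\varepsilon$ is unavoidable for designs of this kind. Suppose every set of a design is a union of fewer than $d$ dictionary sets. One of these has at least two points, and any fixed set with two points is contained in $S$ with probability at most $\rho^2$. The dictionary therefore has at least $\rho^{-2}$ members, which exceeds $k$ once $\rho<k^{-1/2}$.

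For large $\varepsilon$ we allow some eigenvalues of $\Sigma$ to be too large, and only ensure that none is much too small.

**Privatization scheme.** In each piece use the digit layout and a uniform $\xi$, with complements as before. For dimension $s$, use the family of Lemma 4(a) built inside the subspace $C_s$ spanned by the first $\min\{t,2s+6\}$ coordinates. Viewed as a family in $V$, it has cost at most $3q^6K$. The counts, shifts and labels are as in Section 4, with item 3 omitted.

**Estimation scheme.** Use (4) with the covariance $\Sigma$ of this random set.

### 5.1 Performance

**Theorem 8.** *For all $k$ and $\varepsilon$ there is a scheme with the communication and user time of Theorem 3, server time $\tilde O(n+k)$, and an unbiased estimator satisfying*
$$
\mathbb E\|\hat p-p\|_2^2\le\frac{M-\|p-u\|_2^2}{n}+\frac1{n\log k}
$$
*for every $n$ and $p$.*

*Proof.* Theorem 3 covers bounded $k$ and $e^\varepsilon<3$. In the other cases we use the scheme above.

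We first show that
$$
P_s\mathbf 1\ge1-q^{-s-6}. \tag{13}
$$
If $C_s=V$, the family is balanced and (13) holds. Otherwise $m_s(\eta)=1$ for $\eta\perp C_s$, and for all other $\eta$,
$$
m_s(\eta)=\frac{q^{s+6}-1}{q^{2s+6}-1}\ge q^{-s}(1-q^{-s-6}).
$$
Every $U^\perp$ contains $C_s^\perp$ and has the same size. So the average of $1/m_s$ over $U^\perp\setminus\{0\}$ does not depend on $U$, and (7) shows that $P_s\mathbf 1$ is proportional to $m_s$. Over $V^*$, the mean of $P_s\mathbf 1$ is 1 and the mean of $m_s$ is $(q^{t-s}-1)/(q^t-1)\le q^{-s}$. This proves (13).

Let $\lambda_\ell$ denote $\lambda$ for piece $\ell$. The digit layout there has at most $\min\{d_\ell,q^2\}$ cosets. By (8), (13) and $c_\gamma\le D_\gamma q^{s_\gamma}$, the part $S_\ell$ of $S$ in this piece satisfies
$$
\mathbb E\big[\widehat S_\ell(\eta)^2\mid d_\ell\big]\ge\lambda_\ell(d_\ell)-q^{-6}\min\{d_\ell,q^2\}\qquad(\eta\ne0). \tag{14}
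$$

Next we diagonalize $\Sigma$. Because the shifts are uniform and pairwise independent, the nontrivial Fourier coefficients of the pieces are uncorrelated with each other and with the counts. Hence every nontrivial character of a piece is an eigenvector of $\Sigma$, with eigenvalue $\mathbb E\widehat S_\ell(\eta)^2/K_\ell$.

By Lemma 7(i), $\Sigma$ agrees with the covariance for SS on vectors that are constant on each piece. The same lemma gives $\mathbb E\lambda_\ell(d_\ell)/K_\ell=\sigma$, since this identity holds for SS and involves only two moments. As $\sigma\ge\rho/2$, (14) shows that the eigenvalues belonging to piece $\ell$ are at least $\sigma(1-\zeta_\ell)$, where
$$
\zeta_\ell=2q^{-6}\min\Big\{1,\frac{q^2}{\rho K_\ell}\Big\}.
$$

The projection of $y_z$ on the nontrivial characters of piece $\ell$ has squared norm at most $d_\ell$. Using $(1-\zeta_\ell)^{-2}\le1+3\zeta_\ell$, we obtain
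$$
\sigma^2\|\Sigma^+y_z\|_2^2\le\frac{d(k-d)}k+3\sum_\ell\zeta_\ell d_\ell. \tag{15}
$$
The quantity $\mathbb E_\pi[d_\ell\mid x\in S]$ depends only on the second moments of the counts. It is therefore the same as for SS, and at most $\rho K_\ell+1$. So for every input, the last term of (15) has expectation at most
$$
3\sum_\ell\zeta_\ell(\rho K_\ell+1)\le12Lq^{-4}\le12q^{-2}.
$$

By (2) and $e^\varepsilon\ge3$, we have $H/(e^\varepsilon-1)\le5d$. Then (1) gives $M\le50d$. Since $d(k-d)/k\ge d/2$, (5) yields
$$
n\,\mathbb E\|\hat p-p\|_2^2\le M-\|p-u\|_2^2+1200q^{-2},
$$
and $1200q^{-2}\le1/\log k$ for large $k$.

The dictionary has size $\tilde O(k)$, so the reported sets are summed in time $\tilde O(n+k)$ as before. Each eigenvalue of $\Sigma$ is computed in time $\tilde O(1)$ from (8), the formula for $m_s$, and the table of counts. Applying $\Sigma^+$ then takes two Walsh–Hadamard transforms per piece. $\square$

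**Corollary 9.** *For fixed $k$ and $\varepsilon$, this scheme satisfies*
$$
\limsup_{n\to\infty}\ \sqrt n\,\sup_p\mathbb E\|\hat p-p\|_1\le\sqrt{\frac{2k}\pi\Big(M+\frac1{\log k}\Big)}.
$$

*Proof.* Each $\hat p(x)-p(x)$ is an average of independent centered variables, bounded uniformly in $p$. Let $v_x$ be their variance. The Berry–Esseen bound in Wasserstein distance gives $\sqrt n\,\mathbb E|\hat p(x)-p(x)|=\sqrt{2v_x/\pi}+o(1)$, uniformly in $p$. Now apply Cauchy–Schwarz and $\sum_xv_x\le M+1/\log k$. $\square$

Theorems 3 and 8 together prove Theorem 1. We leave open whether exact optimality in time $\tilde O(n+k)$ is possible for all $\varepsilon$.

## A Proof of Lemma 4

For $s=0$, take the single subspace $\{0\}$ in both parts. Assume now that $s\ge1$.

**Part (a).** We adapt the classical partition of a vector space into subspaces [2]. Let $j=\min\{s,t-s\}$, and write $t=hj+t'$ with $h\ge1$ and $j\le t'<2j$. For each $e\ge j$, identify $F^e$ with the field of order $q^e$, and fix a linear embedding of $F^j$ in it. Consider two kinds of $j$-dimensional subspaces.

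- For $0\le i<h$ and $c\in\mathbb F_{q^{t-(i+1)j}}$, take $\{(0^{ij},x,cx):x\in F^j\}$ with weight $q^j-1$.
- For nonzero $c\in\mathbb F_{q^{t'}}$, take $\{(0^{hj},cx):x\in F^j\}$ with weight 1.

A vector with a nonzero entry among its first $hj$ coordinates lies in exactly one subspace of the first kind, and in none of the second. Any other nonzero vector lies in none of the first kind, and in those of the second kind for exactly $q^j-1$ values of $c$. Thus every nonzero vector is covered with weight $q^j-1$, and the total weight is $K-1$. The list has length at most $3q^{t-j}$.

If $s=j$, use these subspaces. Then $\Pr[x\in U]$ is constant on $V^*$, and so is $m_s(\eta)=q^{-s}\,\mathbb E\widehat U(\eta)$. This constant is positive because $s<t$. The cost is at most $3q^{2t-2s}$. For each $i$, and for the second kind, the condition $U\perp\eta$ is a system of linear equations in $c$. Gaussian elimination counts and indexes the solutions.

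If $s>j$, use the orthogonal complements. Then $m_s$ is constant by the covering property, and the cost is at most $3K$. Now $U\perp\eta$ says that $\eta$ lies in the listed subspace. For the first kind this determines $i$ and $c$. For the second kind, the solutions are $c=\eta'/x$ with $x\in F^j\setminus\{0\}$, where $\eta'$ consists of the last $t'$ coordinates of $\eta$.

**Part (b).** We use linearized polynomials, as in the rank-metric codes of Delsarte and Gabidulin [4, 5]. Let $E=\mathbb F_{q^{s+1}}$ and $g=\lceil t/(s+1)\rceil$. By padding with zeros, write $\eta\in V$ as $(\eta_0,\dots,\eta_{g-1})\in E^g$. Put
$$
f_\eta(c)=\sum_{i<g}\eta_ic^{q^i}.
$$
This is $F$-linear in each of $\eta$ and $c$. Fix a surjective $F$-linear map $\varphi:E\to F^s$. For nonzero $c\in E$, define $U_c$ by
$$
U_c^\perp=\{\eta:\varphi(f_\eta(c))=0\}.
$$
Since $t\ge s+1$, the entry $\eta_0$ ranges over all of $E$. Hence $U_c^\perp$ has codimension $s$. Give each $U_c$ weight 1. The total weight is less than $K$, and the cost is at most $q^{s+1}q^{t-s}=qK$.

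Fix $\eta\ne0$. The solutions $c$ of $\varphi(f_\eta(c))=0$ form a subspace, which Gaussian elimination finds. Its dimension is at least 1, since there are $s$ equations in $s+1$ unknowns. The nonzero polynomial $f_\eta$ has at most $q^{g-1}$ roots and $\ker\varphi$ has dimension 1, so the dimension is at most $\min\{s+1,g\}\le\sqrt t+1$. Every $\eta\in V^*$ is therefore orthogonal to between 1 and $\kappa$ members of the list. $\square$

## B Proof of Lemma 7

We first replace a hypergeometric variable by one with at most four values. Let $Y$ be hypergeometric with range $[y_0,y_1]$, mean $\mu$ and variance $v$. Each of $Y-y_0$ and $y_1-Y$ is a cell of the underlying $2\times2$ table. Each is thus hypergeometric, with variance at most its mean. Hence $v\le\min\{\mu-y_0,y_1-\mu\}$. As for any variable in this range, we also have $v\le(\mu-y_0)(y_1-\mu)$.

Put
$$
h=\max\{1,\sqrt v\},\qquad y_-=\max\{y_0,\lfloor\mu-h\rfloor\},\qquad y_+=\min\{y_1,\lceil\mu+h\rceil\}.
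$$
In each of the four cases for the maximum and the minimum, the preceding bounds give $(\mu-y_-)(y_+-\mu)\ge v$. So the law on $\{y_-,y_+\}$ with mean $\mu$ has variance at least $v$. The law on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with mean $\mu$ has the least variance among integer laws with that mean, so its variance is at most $v$. A mixture of these two laws has mean $\mu$ and variance $v$. It is supported in $[y_0,y_1]$, within $\sqrt\mu+2$ of $\mu$.

Now generate $d_1,d_2,\dots$ in order. For a uniform $d$-subset, each count is hypergeometric given the earlier ones. We use the replacement above. The conditional mean is linear, and the conditional second moment quadratic, in the earlier counts. By induction, all moments of degree at most two are correct.

The induction uses only these moments of the earlier counts. After each step we may therefore apply Carathéodory's theorem and keep at most $(L+1)^2$ of the current vectors, with the same moments. This is linear algebra in dimension $\tilde O(1)$, and proves (i).

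For (ii), the hypothesis implies $d\ge k^{1/5}$. Let $\rho_j$ be the remaining count divided by the number of remaining points before step $j$, so that $\rho_1=\rho$. Until the last step, at least $K_L\ge k/q$ points remain. Hence
$$
|\rho_{j+1}-\rho_j|\le\frac{q(\sqrt d+2)}k,\qquad |\rho_\ell-\rho|\le\frac{q^3(\sqrt d+2)}k=o(\rho).
$$
Finally, $|d_\ell-\rho_\ell K_\ell|\le\sqrt{\rho_\ell K_\ell}+2=o(\rho K_\ell)$. This proves (ii) for large $k$. $\square$
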